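\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title{The degree of orbit recovery for spherical functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider functions on $R$ concentric spheres in $\R^n$ with band limit $L$. We fix $R$, which may equal one, and ask for the least degree $D$ of invariant polynomials that determine a generic function up to rotation and reflection. For every $n\geq 3$ and all sufficiently large $L$, we prove that $D$ is the least integer $d$ with $\binom d2\geq n-1$, with exactly three exceptions: for $(n,R)=(4,1),(4,2),(7,1)$ it is larger by one. Thus $D$ is about $\sqrt{2n}$, whereas removing the reflection ambiguity requires degree exactly $n$. We also let the dimension grow. As $n\to\infty$, uniformly in $L\geq(\log n)^5$, we show that $D\sim 2\sqrt{E/\log(L^2/E)}$, where $E$ is the logarithm of the dimension of the signal space. These results give the high-noise sample complexity of multi-reference alignment in the same ranges.
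\end{abstract}

\section{Introduction}
When a signal is observed under unknown random rotations and heavy noise, the number of observations needed to estimate it is governed by one integer, the least degree of invariant polynomials that determine its orbit~\cite{BBK}. For generic signals in many of the standard models this integer is three, and much of the literature looks for hypotheses that keep it there.

Bendory, Edidin, Katz and Kreymer~\cite{BEKK} gave such hypotheses for the representation
\begin{equation}\label{eq.V}
V_L=(\mathbf{L}^2(S^{n-1})_L)^R
\end{equation}
of $L$-bandlimited functions on $R$ spherical shells. In their theorems, degree three suffices with three shells when $n=3$, and with a number of shells of order $L^{n-3}$ in general. But the number of shells need not be ours to choose: a function on the sphere has only one. This suggests the opposite question. \emph{If the number of shells is fixed, what is the degree?}

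The invariants of degree $d$ are the coefficients of the $d$-point autocorrelation of the signal. For $d\leq n$ this is a function of $\binom d2$ angles, while the signal is a function of $n-1$ angles. So for large $L$ one needs $\binom d2\geq n-1$. Our main result, Theorem~\ref{thm.main}, says that this condition is also sufficient for large $L$, apart from three exceptional pairs $(n,R)$. For example, a generic function of large band limit on $S^{10}$ is determined up to $\Orth(11)$ by its autocorrelations of order at most five. Theorem~\ref{thm.high} finds the degree asymptotically when $n\to\infty$ and $L\geq(\log n)^5$.

As in~\cite{BBK,BEKK,LM}, we recover one frequency at a time by solving linear equations. There are two new difficulties. When $\binom d2=n-1$, the equations outnumber the unknowns only by a constant factor, so we need a full rank theorem that wastes almost none of them. Also, with few shells there may be too few equations at low frequencies to start the recursion. We show that the consistency of the equations at high frequencies forces the low frequencies to be correct.

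The results are stated in Section~\ref{sec.results}. Section~\ref{sec.inv} describes and counts the invariants, and Sections~\ref{sec.main} and~\ref{sec.high} prove the two theorems.

\section{Problem formulation and statement of results}\label{sec.results}

\subsection{Formulation of the problem}
Throughout, $n\geq3$. Let $H_\ell$ be the space of harmonic forms of degree $\ell$ in $n$ variables. For fixed $n$,
\begin{equation}\label{eq.dim}
m_\ell:=\dim H_\ell\sim\frac{2\ell^{n-2}}{(n-2)!},\qquad \dim V_L\sim\frac{2RL^{n-1}}{(n-1)!}.
\end{equation}
A signal $f\in V_L$ has components $f^\ell[r]\in H_\ell$, with \emph{frequency} $0\leq\ell\leq L$ and \emph{shell} $1\leq r\leq R$. We write $f^\ell=(f^\ell[1],\dots,f^\ell[R])$. Generic means outside a proper algebraic subset.

Let $D(n,L,R)$ be the least $d$ with the following property: for generic real $f\in V_L$, every real $f'\in V_L$ that agrees with $f$ on all $\Orth(n)$-invariant polynomials of degree at most $d$ lies in $\Orth(n)f$.

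\subsection{Main results}
Let $d_n=\lceil(1+\sqrt{8n-7})/2\rceil$ be the least integer $d\geq 1$ with $\binom d2\geq n-1$.

\begin{thm}\label{thm.main}
Fix $n\geq3$ and $R\geq1$. For all sufficiently large $L$,
\[
D(n,L,R)=\begin{cases}d_n+1&\text{if }(n,R)\in\{(4,1),(4,2),(7,1)\},\\ d_n&\text{otherwise.}\end{cases}
\]
Moreover, the invariants of at most this degree generate the fraction field of $\R[V_L]^{\Orth(n)}$.
\end{thm}

For a single sphere the first values are as follows.
\[
\begin{array}{c|ccccc}
n&3&4\text{--}6&7\text{--}11&12\text{--}16&17\text{--}22\\\hline
D(n,L,1)\text{ for large }L&3&4&5&6&7
\end{array}
\]
It is asked in~\cite{BEKK} whether, for $n>3$, degree three suffices with a number of shells independent of $L$. The theorem shows in particular that it does not when $n\geq5$.

\begin{corollary}[The reflection ambiguity]\label{cor.so}
Fix $n\geq3$ and $R\geq1$. For all sufficiently large $L$, the least degree of $\SO(n)$-invariants that determine the $\SO(n)$ orbit of a generic real signal in $V_L$ is $n$.
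\end{corollary}

\begin{thm}[High dimension]\label{thm.high}
Fix $R\geq1$ and put $E=\log\dim V_L$. As $n\to\infty$, uniformly in $L\geq(\log n)^5$,
\[
D(n,L,R)=(2+o(1))\sqrt{\frac{E}{\log(L^2/E)}}.
\]
\end{thm}

For $L=\lfloor n^\alpha\rfloor$, the degree is therefore asymptotic to
\[
2\sqrt{\frac{1-\alpha}{\alpha}\,L}\quad(0<\alpha<1),\qquad
\sqrt{\frac{8n}{\log_2n}}\quad(\alpha=1),\qquad
2\sqrt{\frac{\alpha-1}{2\alpha-1}\,n}\quad(\alpha>1).
\]

\begin{remark}
We do not estimate how large $L$ must be in Theorem~\ref{thm.main}, and its proof gives no efficient algorithm for the lowest frequencies. In Theorem~\ref{thm.high}, the signal is recovered by factoring one Gram matrix and solving linear systems. We make no claim about their conditioning.
\end{remark}

\subsection{Applications to multi-reference alignment}
In multi-reference alignment one observes independent copies of $gf+\varepsilon$, where $g$ is Haar distributed in a compact group and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. We use two results of~\cite{BBK}, both for a fixed representation and $\sigma\to\infty$. If the invariants of degree at most $d$ determine the orbit of $f$, then $O(\sigma^{2d})$ observations suffice to estimate it with any fixed accuracy and confidence. If another orbit has the same invariants of degree less than $d$, then $\Omega(\sigma^{2d})$ observations are needed to distinguish the two. Our lower bounds produce such an orbit for every generic $f$, so we obtain the following.

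\begin{corollary}[Sample complexity]
Fix $n\geq3$, $R\geq1$ and a sufficiently large $L$. For generic $f\in V_L$, the sample complexity as $\sigma\to\infty$ is $\Theta(\sigma^{2D})$ for the group $\Orth(n)$, with $D$ as in Theorem~\ref{thm.main}. For the group $\SO(n)$ it is $\Theta(\sigma^{2n})$.
\end{corollary}

In the same way, Theorem~\ref{thm.high} gives the exponent for $\Orth(n)$ in its range, up to a factor $1+o(1)$.

\subsection{Related work}
The closest work is~\cite{BEKK}. For one shell and $n=3$, Fan et al.~\cite{Fan} proved that degree three determines a generic orbit up to a finite list when $L\geq10$. Liu and Moitra~\cite{LM} recovered the high frequencies from the bispectrum when the low ones are given. The recent papers~\cite{Bal,BEKKS} treat projected moments and non-uniform rotations, also for $n=3$. We know of no earlier determination of the degree for a single sphere of large band limit when $n\geq4$.

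Degree bounds for invariant fields of finite groups are studied in~\cite{BGHR}. For orthogonal invariants of forms of even degree, the papers~\cite{Bre,GHP} construct generators of the field, aiming at few generators rather than low degree.

Several of our tools have precedents. Lower bounds by counting invariants, and Galois theory as a route to unique recovery, appear in~\cite{BBK}. The description of invariants by multigraphs is classical; see~\cite{KMW} for a statistical use. In Section~\ref{sec.march} we measure a form by the codimension of its critical locus, following Birch~\cite{Bir}; the multilinear version is the geometric rank of~\cite{KMZ}. The choice of disjoint leading terms there adapts an argument of Meshulam~\cite{Mes}. Lemma~\ref{lem.rank} is an analogue for the null cone of rank bounds for powers of a quadratic form~\cite{Rez} and for multiples of powers of a Hermitian form~\cite{DL}. The cutting of words in Lemma~\ref{lem.dict} borrows the idea of variable-to-fixed length coding~\cite{Tun}.

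\section{Invariant theory of harmonic polynomials}\label{sec.inv}
Unless a signal is said to be real, we now work with the complexifications of $H_\ell$ and $V_L$, and with $G=\Orth(n,\CC)$. Coordinates are taken in bases of harmonic polynomials with rational coefficients. Put $\ip uv=\sum u_iv_i$ and $q(z)=\ip zz$. The null cone $\mathcal N=\{q=0\}\subset\CC^n$ is irreducible. Let $A=\bigoplus A_\ell$ be its coordinate ring.

We use the following standard facts~\cite[Chapter 5]{GW}. The representation $H_\ell$ is irreducible. It is spanned by the powers $u^\ell:=\ip u\cdot^\ell$ with $u\in\mathcal N$, and restriction to $\mathcal N$ is an isomorphism $H_\ell\cong A_\ell$. We write $*\colon H_i\times H_j\to H_{i+j}$ for the multiplication of $A$. The form $\ip ph=p(\partial)h/\ell!$ on $H_\ell$ is symmetric, nondegenerate and invariant, and $\ip{u^\ell}h=h(u)$.

\subsection{Invariants and multigraphs}
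A multilinear form $P$ on $H_{\ell_1}\times\dots\times H_{\ell_d}$ is determined by its \emph{symbol} $P(u_1^{\ell_1},\dots,u_d^{\ell_d})$, which can be any element of $A_{\ell_1}\otimes\dots\otimes A_{\ell_d}$. By complete reducibility and the first fundamental theorem, the invariant forms are spanned by the forms $I_a$ with symbols
\[
\prod_{i<j}\ip{u_i}{u_j}^{a_{ij}}.
\]
Here $a$ is a loopless multigraph with $a_{ij}$ edges between $i$ and $j$, in which vertex $i$ has degree $\ell_i$. The $I_a$ are defined over $\Q$. For $d\leq n$ they are linearly independent, since every complex symmetric $d\times d$ matrix is then a Gram matrix. By polarization, the invariants of degree $d$ on $V_L$ are spanned by the polynomials
\begin{equation}\label{eq.span}
I_a(f^{\ell_1}[r_1],\dots,f^{\ell_d}[r_d]).
\end{equation}

A \emph{covariant} is an equivariant polynomial map $V_L\to H_\ell$. A multigraph on the vertices $0,1,\dots,k$, in which the \emph{output vertex} $0$ has degree $\ell$, defines a multilinear map $C_a$ by $\ip{C_a(f_1,\dots,f_k)}h=I_a(h,f_1,\dots,f_k)$. Explicitly,
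\begin{equation}\label{eq.cov}
C_a(u_1^{\ell_1},\dots,u_k^{\ell_k})=\Big(\prod_{1\leq i<j\leq k}\ip{u_i}{u_j}^{a_{ij}}\Big)\,u_1^{a_{01}}*\dots*u_k^{a_{0k}}.
\end{equation}
Substituting components of $f$ gives a covariant of degree $k$.

Frequency marching rests on the following observation. Suppose that covariants $C_\alpha$ of degree $k$ use only frequencies below $\ell$, and that their values at $f$ span $H_\ell$. Then the lower frequencies of $f$ and the invariants $\ip{C_\alpha(f)}{f^\ell[r]}$, of degree $k+1$, determine $f^\ell$. If the values span at one complex signal, they span at a generic real signal.

\subsection{Counting invariants}
\begin{lem}\label{lem.lower}
Suppose that the homogeneous invariants of degrees $1,\dots,d$ are spanned by fewer than $\dim V_L-\binom n2$ polynomials. Then a generic real signal shares these invariants with a real signal outside its $\Orth(n)$ orbit.
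\end{lem}
\begin{proof}
The polynomials define a map of constant rank near a generic real signal. The fiber through that signal is locally a manifold of dimension greater than $\dim\Orth(n)$.
\end{proof}

For nonnegative weights $a$ on the edges of a simple graph $\Gamma$, let $\|a\|$ be the largest weighted degree of a vertex. Set
\[
\nu(\Gamma)=\int_{a\geq0}\exp(-\|a\|)\,da,\qquad\nu_d=\nu(K_d),\qquad\kappa=\binom d2.
\]
For the complete graph $K_d$, the polytope $\{a\geq0:\|a\|\leq1\}$ has volume $\nu_d/\kappa!$. The multigraphs in~\eqref{eq.span} are the lattice points of its $L$-th dilate. If $d\geq3$, all but $O(L^{\kappa-1})$ of them have distinct vertex degrees. Since relabeling the vertices does not change~\eqref{eq.span}, the invariants of degrees $1,\dots,d$ are spanned by
\begin{equation}\label{eq.count}
(1+o(1))\frac{R^d\nu_d}{\kappa!\,d!}L^\kappa
\end{equation}
polynomials as $L\to\infty$. For $d=2$ the number is $O(L)$. The next lemma accounts for the exceptions in Theorem~\ref{thm.main}.

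\begin{lem}\label{lem.volume}
We have $\nu_3=3/2$, $\nu_4=10$, and $\nu_d>2\,d!$ for all $d\geq5$.
\end{lem}
\begin{proof}
Always $\nu(\Gamma)\geq1$, with equality for a star. If $w\geq0$ and $\|w\|=1$, then
\begin{equation}\label{eq.rec}
\nu(\Gamma)\geq\sum_{e}w_e\,\nu(\Gamma-e),
\end{equation}
with equality if $w$ has degree one at every vertex. Indeed, almost every $a\geq0$ is uniquely $tw+a'$, where $t\geq0$ and $a'\geq0$ vanishes on one edge $e$ in the support of $w$. This change of variables has Jacobian $w_e$, and $\|a\|\leq t+\|a'\|$, with equality in the stated case.

Taking $w=1/2$ on a triangle gives $\nu_3=3/2$. Let $\Pi$ be a triangle with a pendant edge. Taking perfect matchings for $w$ gives successively $\nu(\Pi)=1+3/2$, then $\nu(K_4-e)=2\nu(\Pi)=5$, and then $\nu_4=10$.

Now consider subgraphs of $K_5$. If such a graph has at least four edges and no vertex of degree four, it has two disjoint edges. By~\eqref{eq.rec}, graphs of this kind with $4,5,6$ edges have $\nu\geq2,4,8$ respectively. The remaining graphs with five or six edges contain the star $K_{1,4}$.
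\begin{itemize}
\item For the star plus one edge, two disjoint edges give $\nu\geq1+\nu(\Pi)=7/2$.
\item For the star plus two adjacent edges, two disjoint edges give $\nu\geq\nu(K_4-e)+7/2>8$.
\item For the star plus two disjoint edges, take $w=1/2$ on a triangle and $w=1$ on the edge disjoint from it. This gives $\nu\geq\frac52\cdot\frac72>8$.
\end{itemize}
So every subgraph with six edges has $\nu\geq8$, and every subgraph with seven edges has $\nu\geq16$. A subgraph with at least eight edges contains a $5$-cycle, on which we take $w=1/2$. Hence $\nu_5\geq16\,(5/2)^3=250>2\cdot5!$.

Finally let $d\geq6$. The edges of $K_d$ split into at least $d-1$ matchings of size $\lfloor d/2\rfloor$, and $\|a\|$ is at most the sum of the largest weights in these matchings. Since $\int_{\R_+^j}\exp(-\max_i a_i)\,da=j!$, we get $\nu_d\geq(\lfloor d/2\rfloor!)^{d-1}$. This is $6^5>2\cdot6!$ for $d=6$, it is $6^6>2\cdot7!$ for $d=7$, and it is at least $d^{d-1}>2\,d!$ for $d\geq8$.
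\end{proof}

\section{Proof of Theorem~\ref{thm.main}}\label{sec.main}
In this section $n$, $R$ and $d$ are fixed, with $3\leq d\leq n$, and $\kappa=\binom d2$. Comparing~\eqref{eq.dim} with~\eqref{eq.count} leads to the condition
\begin{equation}\label{eq.cond}
\kappa>n-1,\qquad\text{or}\qquad\kappa=n-1\ \text{ and }\ R^{d-1}\nu_d>2\,d!.
\end{equation}

\begin{proposition}\label{prop.march}
Assume~\eqref{eq.cond}. There is $\ell_0\geq2$ such that the following holds for every $\ell\geq\ell_0$ and every set $X$ of at most four frequencies. At a generic signal, $H_\ell$ is spanned by the values of covariants of degree $d-1$ that are defined over $\Q$ and use only frequencies below $\ell$ and outside $X$.
\end{proposition}

\begin{proposition}\label{prop.field}
Assume~\eqref{eq.cond}. For all sufficiently large $L$, every invariant polynomial on $V_L$ defined over $\Q$ lies in the field generated by those of degree at most $d$.
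\end{proposition}

We first deduce the theorem. By Lemma~\ref{lem.volume}, we have $R^{d-1}\nu_d<2\,d!$ for $(d,R)=(3,1),(3,2),(4,1)$, and the opposite strict inequality for all other pairs with $d\geq3$. So the value $d$ asserted in the theorem satisfies~\eqref{eq.cond}, and $3\leq d\leq n$. For $d-1$, the count of invariants either has smaller order than $\dim V_L$, or has the same order and a smaller leading coefficient. Lemma~\ref{lem.lower} gives $D\geq d$ for large $L$.

Conversely, let $I$ list the polynomials~\eqref{eq.span} of degree at most $d$, and let $J_1,J_2,\dots$ be finitely many generators of the invariant ring over $\Q$. Proposition~\ref{prop.field} gives identities $Q(I)J_i=P_i(I)$, where $Q(I)$ is not the zero polynomial on $V_L$. If $Q(I(f))\neq0$ and $I(f')=I(f)$, then all invariants agree at $f$ and $f'$. The invariants of a compact group separate its real orbits, so $D\leq d$. \qed

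\begin{proof}[Proof of Corollary~\ref{cor.so}]
Consider the form with symbol $\det(u_1,\dots,u_n)\prod_{i<j}\ip{u_i}{u_j}^{i+j}$. Its frequencies are distinct. For large $L$ it therefore gives a nonzero $\SO(n)$-invariant of degree $n$ that changes sign under reflections. So a generic $\Orth(n)$ orbit consists of two $\SO(n)$ orbits, and this invariant separates them. As $D\leq n$, degree $n$ suffices. By the first fundamental theorem, an $\SO(n)$-invariant of fewer than $n$ vectors is $\Orth(n)$-invariant. Applied to symbols, this shows that no smaller degree separates the two orbits.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.march}}\label{sec.march}
If the covariants fail to span, then a generic signal is a critical point of some form in a small family. We will show that these forms have too few critical points for this to happen. For an integer $b\geq1$, put $s(b)=\binom{b+n-2}{n-2}$.

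\begin{lem}\label{lem.rank}
A nonzero bilinear form on $H_{\ell_1}\times H_{\ell_2}$ whose symbol is divisible by $\ip{u_1}{u_2}^b$ has rank at least $s(b)$.
\end{lem}
\begin{proof}
Take null vectors $e_\pm$ with $\ip{e_+}{e_-}=1$, and identify their orthogonal complement with $\CC^{n-2}$. In this proof $q$ is the quadratic form on that complement. The vectors $u(y)=e_++y-\frac12q(y)e_-$ are null, their multiples are dense in $\mathcal N$, and $\ip{u(x)}{u(y)}=-\frac12q(x-y)$. So the symbol becomes a nonzero polynomial $\Psi(x,y)$ divisible by $q(x-y)^b$. The rank of the form is at least the rank of the coefficient matrix of $\Psi$.

Write $\Psi(x,y)=\sum_{j\geq j_0}\psi_j(x-y;y)$, where $\psi_j$ is homogeneous of degree $j$ in its first argument and $\psi_{j_0}\neq0$. Choose $y_0$ with $\psi:=\psi_{j_0}(\,\cdot\,;y_0)\neq0$. Then $q^b$ divides $\psi$, and
\[
\lim_{\tau\to0}\tau^{-j_0}\Psi(y_0+\tau x,y_0+\tau y)=\psi(x-y).
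\]
Rank cannot increase in a limit. The rank of $\psi(x-y)$ is the dimension of the span of the translates of $\psi$, which is the span of its derivatives of all orders. The polynomials of degree at most $b$ on $\CC^{n-2}$ form a space of dimension $s(b)$. Since $\psi$ is homogeneous, it suffices to show that $p(\partial)\psi\neq0$ for every nonzero form $p$ of degree at most $b$.

If $n=3$ or $4$, choose coordinates with $q=y_1^2$ or $q=y_1y_2$. Every monomial of degree at most $b$ divides the lexicographically leading monomial of $\psi$. The derivatives $\partial^\alpha\psi$ with $|\alpha|\leq b$ thus have distinct leading monomials, and are independent.

If $n\geq5$, then $q$ is irreducible. Write $\psi=q^c\theta$ and $p=q^jp_0$, where $q$ divides neither $\theta$ nor $p_0$. With $i=\deg p_0$ we have $i+2j\leq b\leq c$. Repeated use of
\[
\Delta(q^c\theta)=2c(2c+2\deg\theta+n-4)\,q^{c-1}\theta+q^c\Delta\theta
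\]
gives $\Delta^j\psi=q^{c-j}\theta_1$ with $q\nmid\theta_1$. By the Leibniz rule,
\[
p_0(\partial)(q^{c-j}\theta_1)\equiv\frac{2^i(c-j)!}{(c-j-i)!}\,p_0\,\theta_1\,q^{c-j-i}\pmod{q^{c-j-i+1}},
\]
and the right side is nonzero modulo $q^{c-j-i+1}$.
\end{proof}

For a form $P$ of degree $k\geq2$, let $\beta(P)$ be the codimension of its critical locus $\{dP=0\}$. It is invariant under linear changes of variables and additive over sums of forms in disjoint variables. The critical locus is a cone, so $\beta$ is lower semicontinuous in $P$.

\begin{lem}\label{lem.birch}
Let $k\geq2$. If $P$ is a nonzero form that is multilinear on $H_{\ell_1}\times\dots\times H_{\ell_k}$, with symbol divisible by $\prod_{i<j}\ip{u_i}{u_j}^b$, then $\beta(P)\geq s(b)$.
\end{lem}
\begin{proof}
It suffices to show that $Z(P)=\{(f_2,\dots,f_k):P(\cdot,f_2,\dots,f_k)=0\}$ has codimension at least $s(b)$. We use induction on $k$; the case $k=2$ is Lemma~\ref{lem.rank}. Since null powers span each $H_\ell$, fixing some arguments of $P$ preserves the divisibility hypothesis in the others.

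Let $Y$ be the set of $(f_3,\dots,f_k)$ with $P(\cdot,\cdot,f_3,\dots,f_k)=0$. Over a point outside $Y$, the fiber of $Z(P)$ has codimension at least $s(b)$ by Lemma~\ref{lem.rank}. Choose $f_1$ with $P'=P(f_1,\cdot,\dots,\cdot)\neq0$. Then $Y\subset Z(P')$, so $Y$ has codimension at least $s(b)$ by induction. The same bound then holds for the part of $Z(P)$ over $Y$.
\end{proof}

We now prove the proposition. Put $k=d-1$ and $m=m_\ell$. All estimates are for $\ell\to\infty$ and are uniform in $X$.

\medskip\noindent\textbf{Choosing the equations.}
Fix a small $\epsilon>0$ and put $b=\lceil\epsilon\ell\rceil$. An \emph{equation} is a pair $\alpha=(a,r)$, where $r\in\{1,\dots,R\}^k$ and $a$ is a multigraph on $0,\dots,k$ such that
\[
\ell_1<\dots<\ell_k<\ell,\qquad a_{ij}\geq b\ \text{ for all }i<j.
\]
Here vertex $0$ has degree $\ell$, and vertex $i\geq1$ has degree $\ell_i$. Its covariant is $C_\alpha(f)=C_a(f^{\ell_1}[r_1],\dots,f^{\ell_k}[r_k])$. We say that it \emph{uses} the frequencies $\ell_1,\dots,\ell_k$, and we call $\{(\ell_i,r_i)\}_{i=1}^k$ its \emph{block}.

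The part of $\{a\geq0:\|a\|\leq1\}$ with a prescribed ordering of the vertex degrees has volume $\nu_d/(\kappa!\,d!)$. It is a cone over the face where vertex $0$ has degree one. In the coordinates other than $a_{01}$, that face has volume $\nu_d/((\kappa-1)!\,d!)$. Hence the number of equations is $(\gamma_\epsilon+o(1))\ell^{\kappa-1}$, where
\[
\lim_{\epsilon\to0}\gamma_\epsilon=\frac{R^{d-1}\nu_d}{(\kappa-1)!\,d!}.
\]
By~\eqref{eq.dim} and~\eqref{eq.cond}, we can fix $\epsilon$ and $0<\eta<1/2$ so that $\gamma_\epsilon>0$ and there are at least $(1+2\eta)m$ equations for large $\ell$. Any one frequency is used by $O(\ell^{\kappa-2})$ equations, a vanishing fraction of the total. Since $s(b)\geq(\epsilon\ell)^{n-2}/(n-2)!$, we can also fix an integer $t$, independent of $\ell$, with $t\,s(b)>3m$.

Let $\mathcal E$ be a maximal set of equations avoiding $X$, subject to two constraints: $|\mathcal E|\leq\lceil(1+\eta)m\rceil$, and no frequency is used by more than $\eta m/(kt)$ members. Only $O(1)$ frequencies can be used $\lfloor\eta m/(kt)\rfloor$ times. If the first bound were not attained, $\mathcal E$ would contain every equation that avoids these frequencies and $X$. There are at least $(1+2\eta-o(1))m$ of those, a contradiction. So for large $\ell$,
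\[
(1+\eta)m\leq|\mathcal E|\leq2m.
\]

\medskip\noindent\textbf{A rank defect gives critical points.}
Suppose that the vectors $C_\alpha(f)$, $\alpha\in\mathcal E$, span $H_\ell$ for no $f\in V_{\ell-1}$. For $c\in\CC^{\mathcal E}$ and $h\in H_\ell$, define a form of degree $k$ on $V_{\ell-1}$ by
\[
P_{c,h}=\sum_{\alpha\in\mathcal E}c_\alpha\ip{C_\alpha}h.
\]
Let $f$ be any point of the dense open set where the span has maximal dimension. Choose $h\neq0$ orthogonal to all $C_\alpha(f)$, and put $\mathcal K=\{c:\sum c_\alpha C_\alpha(f)=0\}$. Then $\dim\mathcal K>\eta m$. The rank is constant near $f$, so each $c\in\mathcal K$ extends to a holomorphic family with $\sum c_\alpha(f')C_\alpha(f')=0$ for $f'$ near $f$. Differentiating at $f$ and pairing with $h$ gives
\begin{equation}\label{eq.crit}
dP_{c,h}(f)=0\qquad\text{for all }c\in\mathcal K.
\end{equation}

\medskip\noindent\textbf{One of these forms has few critical points.}
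Give the pairs $v=(j,r)$ of a frequency and a shell distinct powers of two as weights $w_v$. Distinct blocks $S$ then have distinct total weights $w(S)$. The \emph{leading block} of $c\neq0$ is the block of least weight among the equations with $c_\alpha\neq0$.

We choose $c^{(1)},\dots,c^{(t)}\in\mathcal K$ with disjoint leading blocks $S_1,\dots,S_t$, one at a time. At each step, at most $\eta m$ members of $\mathcal E$ share a frequency with an earlier leading block. Some nonzero element of $\mathcal K$ vanishes on all of those members, and we take it next.

Put $c(\tau)=\sum_i\tau^{-w(S_i)}c^{(i)}\in\mathcal K$, and scale the variables of each component $v$ by $\tau^{w_v}$. As $\tau\to0$, the rescaled form $P_{c(\tau),h}$ tends to $P_1+\dots+P_t$, where $P_i$ is the part of $P_{c^{(i)},h}$ with block $S_i$.

We have $P_i=I(h,\cdot,\dots,\cdot)$ for a nontrivial combination $I$ of distinct forms $I_a$. Since $d\leq n$, the form $I$ is nonzero. Since $H_\ell$ is irreducible and $h\neq0$, it follows that $P_i\neq0$. Its symbol is divisible by $\prod_{1\leq j<j'\leq k}\ip{u_j}{u_{j'}}^b$, and the $P_i$ involve disjoint variables. By Lemma~\ref{lem.birch} and semicontinuity,
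\[
\beta(P_{c(\tau),h})\geq t\,s(b)>3m\qquad\text{for small }\tau\neq0.
\]

By~\eqref{eq.crit}, the constructible set
\[
\{(c,h,f):\beta(P_{c,h})>3m,\ dP_{c,h}(f)=0\}
\]
therefore projects onto a dense subset of $V_{\ell-1}$. But $(c,h)$ ranges over a space of dimension at most $3m$, and for each $(c,h)$ the possible $f$ have codimension greater than $3m$. So this set has dimension less than $\dim V_{\ell-1}$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop.field}}
Put $M=\dim V_{\ell_0-1}$ and suppose that $L\geq4^{M+1}\ell_0$. Choose $f\in V_L$ with coordinates algebraically independent over $\Q$. Let $K\subset\CC$ be generated by the values at $f$ of the invariants~\eqref{eq.span} of degree at most $d$. Let $\sigma$ be an automorphism of $\CC$ that fixes $K$, and put $f'=\sigma f$. Then $f'$ also has algebraically independent coordinates, and it has the same invariants of degree at most $d$ as $f$.

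We will show that $f'\in Gf$. For an invariant $J$ defined over $\Q$, this gives $\sigma(J(f))=J(f')=J(f)$. The fixed field of $\operatorname{Aut}(\CC/K)$ is $K$, so $J(f)\in K$, which is the assertion.

\medskip\noindent\textbf{Four frequencies on which $f'$ depends linearly on $f$.}
Let $F_j$ be the field generated by the coordinates of $f^0,\dots,f^{j-1}$, and let $F'$ be generated by those of $f'^0,\dots,f'^{\,\ell_0-1}$. The integers $\delta(j)=\trdeg(F'F_j/F_j)$ are nonincreasing and lie in $[0,M]$. So $\delta(p)=\delta(4p)$ for some $p=4^i\ell_0$ with $0\leq i\leq M$. By additivity of transcendence degree, the coordinates of $f^p,\dots,f^{4p-1}$ are algebraically independent over $F'F_p$.

Let $X=\{p,p+1,2p,2p+1\}$. Let $F$ be generated by $F'$ and the coordinates of the $f^j$ with $j<4p$ and $j\notin X$. The coordinates of $(f^\ell)_{\ell\in X}$ are then algebraically independent over $F$.

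For $\ell_0\leq\ell<4p$, Proposition~\ref{prop.march} gives $m_\ell$ covariants $C_\alpha$ that avoid $X$ and whose determinant is a nonzero polynomial over $\Q$. Their values form a basis of $H_\ell$ at both $f$ and $f'$. Define $T_\ell\in\operatorname{GL}(H_\ell)$ by
\[
\ip{C_\alpha(f')}{T_\ell h}=\ip{C_\alpha(f)}h\qquad\text{for all }\alpha\text{ and }h.
\]
Equality of the invariants gives $f'^{\,\ell}[r]=T_\ell f^\ell[r]$ for every $r$. By induction on $\ell$, each $T_\ell$ is defined over $F$, and so is each $f'^{\,\ell}$ with $\ell\notin X$.

Now let $I$ be an invariant over $\Q$ of degree at most three that uses frequencies below $4p$. The equality $I(f')=I(f)$ is a polynomial relation over $F$ among the coordinates of $(f^\ell)_{\ell\in X}$, so it holds identically in these coordinates. The quadratic invariants show that $T_\ell$ is orthogonal for $\ell\in X$. The cubic invariants $\ip{x*y}z$, polarized where necessary, then give
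\begin{equation}\label{eq.mult}
T_{p+j}(x*y)=T_px*T_jy\qquad(x\in H_p,\ y\in H_j,\ j\in\{p,p+1\}).
\end{equation}
For $j<p$, let $j'\in\{2p,2p+1\}$ have the parity of $j$. There is a multigraph $a$ on three vertices with degrees $j,2p,j'$. In the same way we get
\begin{equation}\label{eq.low}
I_a(f'^{\,j}[r],T_{2p}x,T_{j'}y)=I_a(f^j[r],x,y)\qquad(x\in H_{2p},\ y\in H_{j'}).
\end{equation}
When $j'=2p$, the polarization is valid because $I_a$ is symmetric in its last two arguments.

\medskip\noindent\textbf{The linear maps come from $G$.}
Embed the smooth quadric $\mathbb P(\mathcal N)$ in $\mathbb P(A_p^*)$ by the forms of degree $p$. The image is a linear section of a Veronese variety. It is therefore cut out by the quadrics containing it, that is, by the kernel of $\Sym^2A_p\to A_{2p}$. By~\eqref{eq.mult}, $T_p$ preserves this kernel, so its transpose induces an automorphism of $\mathbb P(\mathcal N)$. Every automorphism of this quadric is induced by an element of $G$.

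If the eigenvectors of a linear map include an irreducible variety that spans the space, then that variety lies in one eigenspace, and the map is scalar. Hence $T_p=\lambda g$ for some $g\in G$ and some scalar $\lambda$. Replace $f'$ by $g^{-1}f'$ and each $T_\ell$ by $g^{-1}T_\ell$. This preserves orthogonality, \eqref{eq.mult}, \eqref{eq.low}, and the invariants of $f'$. Now $T_p=\lambda=\pm1$, and~\eqref{eq.mult} gives $T_{2p}=1$.

For a nonzero null vector $z$, the products $x*y$ with $x\in H_p$, $x(z)=0$ and $y\in H_{p+1}$ span the kernel of evaluation at $z$ on $A_{2p+1}$. By~\eqref{eq.mult}, $T_{2p+1}$ preserves this hyperplane. So every evaluation functional is an eigenvector of the transpose, and $T_{2p+1}$ is scalar. Being orthogonal, it equals $\pm1$. After applying $-1\in G$ if necessary, we have $T_{2p}=1$ and $T_{2p+1}=1$.

Equation~\eqref{eq.low} now says that $I_a(f'^{\,j}[r]-f^j[r],\cdot,\cdot)=0$. Since $I_a\neq0$ and $H_j$ is irreducible, $f'^{\,j}=f^j$ for all $j<p$. As $p\geq\ell_0$, frequency marching with Proposition~\ref{prop.march} gives $f'=f$. \qed

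\section{Orbit recovery in high dimension}\label{sec.high}
The constants in Section~\ref{sec.main} depend on $n$. For Theorem~\ref{thm.high} we instead evaluate covariants at sums of null powers, and isolate their terms by interpolation. Fix null vectors $p_i,p_i^*$, $1\leq i\leq\lfloor n/2\rfloor$, with $\ip{p_i}{p_j^*}=\delta_{ij}$ and $\ip{p_i}{p_j}=\ip{p_i^*}{p_j^*}=0$. Put
\[
\mathsf E(\ell)=\ell\log\frac{n+\ell}\ell+n\log\frac{n+\ell}n.
\]

\begin{lem}\label{lem.interp}
Let $k\geq5$ be odd with $2k\leq n$, and let $B,M$ be positive integers. Suppose that $U$ is a set of at most $N=M^{(k-3)/2}$ null vectors such that $H_\ell$ is spanned by the products
\begin{equation}\label{eq.prod}
u_1^{b_1}*\dots*u_k^{b_k}\qquad\Big(u_i\in U,\quad0\leq b_i\leq B,\quad\sum b_i=\ell\Big).
\end{equation}
Then the covariants of degree $k$ that use frequencies at most $B+k(M+1)$ span $H_\ell$ at a generic signal.
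\end{lem}
\begin{proof}
Write $k=2s+1$, and read the labels $1,\dots,k$ of the non-output vertices modulo $k$. Fix $b$ as in~\eqref{eq.prod}. Consider the $N^k$ arrays $c=(c_{ij})$ with $1\leq i\leq k$, $2\leq j\leq s$ and $0\leq c_{ij}<M$. For each array, form the multigraph $a(b,c)$ with $b_i$ edges from $i$ to the output vertex, $c_{ij}$ edges from $i$ to $i+j$, and $r_i$ edges from $i$ to $i+1$.

We choose $0\leq r_i<k$ so that the degree of each vertex $i$ is congruent to $i$ modulo $k$. This is possible because the map $(r_i)\mapsto(r_{i-1}+r_i)$ has determinant $2$, a unit modulo $k$. Each of these degrees is at most $B+k(M+1)$.

Given $N$-tuples $U_1,\dots,U_k$ of null vectors, set $f^j[1]=\sum_{u\in U_i}u^j$ for $j\equiv i\pmod k$. By~\eqref{eq.cov}, the covariant of $a(b,c)$, evaluated on the first shell, equals
\[
\sum_{(u_1,\dots,u_k)\in U_1\times\dots\times U_k}\Big(\prod_{1\leq i<j\leq k}\ip{u_i}{u_j}^{a(b,c)_{ij}}\Big)\,u_1^{b_1}*\dots*u_k^{b_k}.
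\]
For fixed $b$, the coefficients form a square matrix of size $N^k$. It is invertible for the special tuples
\[
U_i=\Big\{p_i^*+p_{i+1}+\sum_{j=2}^st_{ij}\,p_{i+j}\ :\ t_{ij}\in\{1,\dots,M\}\Big\}.
\]
Indeed, these vectors are null, with $\ip{u_i}{u_{i+1}}=1$ and $\ip{u_i}{u_{i+j}}=t_{ij}$. The matrix is then a tensor product of Vandermonde matrices.

So invertibility for all $b$ is a nonempty open condition on $(U_1,\dots,U_k)\in\mathcal N^{kN}$. By hypothesis, so is the condition that the products with $u_i\in U_i$ span $H_\ell$. Since $\mathcal N^{kN}$ is irreducible, some choice satisfies both, and the covariants span at the resulting signal.
\end{proof}

\begin{lem}\label{lem.dict}
For $k\geq5$, $\ell\geq1$ and $B=\lceil\ell/3\rceil$, there is a set $U$ of at most $(n+\ell)^4\exp(\mathsf E(\ell)/(k-4))$ null vectors for which the products~\eqref{eq.prod} span $H_\ell$.
\end{lem}
\begin{proof}
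Order a basis of $\CC^n$ in three groups: the $p_i$, the $p_i^*$, and one more null vector if $n$ is odd. Each group spans a subspace of null vectors. The monomials of degree $\ell$ in the corresponding linear forms span $A_\ell$.

Encode a monomial by a word with $\ell$ stars and $n$ bars, writing each exponent as a run of stars followed by a bar. Give a star the weight $\xi=\log\frac{n+\ell}\ell$ and a bar the weight $\zeta=\log\frac{n+\ell}n$. The word has total weight $\mathsf E(\ell)$. So it can be cut into $k-4$ consecutive pieces, possibly empty, each of weight at most
\[
W=\mathsf E(\ell)/(k-4)+\log(n+\ell).
\]
Make two more cuts between the groups, and two more so that no piece has over $B$ stars.

This factors the monomial into $k$ monomials. A piece with $b$ stars and $c$ bars gives a monomial of degree $b$ in at most $c+1$ consecutive variables from one group. The forms of degree $b$ in those variables have a basis of null powers. Since $\exp(-\xi)+\exp(-\zeta)=1$, this basis has size at most
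\[
\binom{b+c}b\leq\exp(b\xi+c\zeta)\leq\exp W.
\]
Over all monomials, at most $n^2(\ell+1)\leq(n+\ell)^3$ pairs of an interval of variables and a degree occur. Let $U$ consist of the null vectors in one such basis for each pair.
\end{proof}

Take $M=\lfloor\ell/(4k)\rfloor$ in the two lemmas. If $\ell\geq120k$, then $M\geq\ell/(8k)$ and $\lceil\ell/3\rceil+k(M+1)<\ell$. Thus, for odd $k$ with $5\leq k\leq\min(n,\ell)/120$, the lower frequencies and the invariants of degree $k+1$ determine $f^\ell$ for generic $f$, provided that
\begin{equation}\label{eq.step}
\frac{(k-3)(k-4)}2\,\log\frac\ell{8k}\ \geq\ \mathsf E(\ell)+4k\log(n+\ell).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.high}]
All asymptotics are as $n\to\infty$, uniformly in $L\geq(\log n)^5$. Put
\[
\mu=\min(n,L),\qquad\lambda=\log\frac{L^2}{\mathsf E(L)},\qquad x=2\sqrt{\mathsf E(L)/\lambda}.
\]
Since $1\leq\mathsf E(L)\leq L(1+\log(n+1))$, we have $\frac12\log L\leq\lambda\leq2\log L$. Also,
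\[
\mu\log\frac{n+L}\mu\leq\mathsf E(L)\leq\mu\Big(1+\log\frac{n+L}\mu\Big).
\]
Considering $L\leq n^2$ and $L>n^2$ separately gives $x^2=\Omega(\mu/\log\mu)$ and $x^2=O(\mu\log n)$. Hence
\begin{equation}\label{eq.sizes}
(\log n)^2=o(x),\qquad x=o(\mu),\qquad\log(n+L)=o(\mathsf E(L)).
\end{equation}
From $2\log(L/x)=\lambda+\log(\lambda/4)$ we get
\begin{equation}\label{eq.balance}
\tfrac12x^2\log(L/x)\sim\mathsf E(L).
\end{equation}
Finally, $\binom{n+L-1}L\leq\dim V_L\leq R\binom{n+L}L$, and $\log\binom{n+L}L=\mathsf E(L)+O(\log(n+L))$. So $E\sim\mathsf E(L)$, and it suffices to prove $D\sim x$. Fix $0<\epsilon<1$.

\medskip\noindent\textbf{The lower bound.}
Let $d=\lfloor(1-\epsilon)x\rfloor$ and $\kappa=\binom d2$. A multigraph in~\eqref{eq.span} with at most $d$ vertices has at most $dL/2$ edges. So the invariants of degrees $1,\dots,d$ are spanned by at most
\[
dR^d\binom{\lfloor dL/2\rfloor+\kappa}\kappa\leq dR^d\Big(3+\frac{3L}{d-1}\Big)^\kappa=\exp\big(((1-\epsilon)^2+o(1))E\big)
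\]
polynomials, by~\eqref{eq.balance}. For large $n$ this is less than $\dim V_L-\binom n2$. Lemma~\ref{lem.lower} gives $D>d$.

\medskip\noindent\textbf{The upper bound.}
Let $k$ be the least odd integer above $(1+\epsilon)x$. By~\eqref{eq.sizes}, $120k\leq\mu$ for large $n$. Let $f$ be a generic real signal, and let $f'$ be a real signal with the same invariants of degree at most $k+1$. We treat three ranges of frequencies, using a large absolute constant $C$.

\emph{Frequencies $\ell\leq C\log n$.} Apply Lemma~\ref{lem.interp} with $\ell=B=1$, with $M=2$, and with $U$ a basis of null vectors. This gives real covariants $w_1,\dots,w_n\colon V_L\to H_1$ of degree $k_0=O(\log n)$ whose values at $f$ form a basis. Their Gram matrices at $f$ and $f'$ agree. After moving $f'$ by an element of $\Orth(n)$, we may assume that $w_i(f')=w_i(f)$ for all $i$. The $\ell$-fold $*$-products of the $w_i$ span $H_\ell$ and agree at $f$ and $f'$. Their degree is $\ell k_0=O((\log n)^2)$, which is at most $k$ by~\eqref{eq.sizes}. Hence $f'^{\,\ell}=f^\ell$.

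\emph{Frequencies $C\log n<\ell<120k$.} Use~\eqref{eq.step} with $k$ replaced by the largest odd integer at most $\ell/120$. The left side is $\Omega(\ell^2)$ and the right side is $O(\ell\log n)$. So the inequality holds if $C$ is large enough.

\emph{Frequencies $120k\leq\ell\leq L$.} We claim that $\mathsf E(\ell)/\log(\ell/(8k))$ is nondecreasing on this interval. Put $\rho=\ell/n$. Using $\log(1+1/\rho)\geq1/(1+\rho)$ and $\log(1+\rho)\leq\rho$, we find
\[
\frac{\mathsf E(\ell)}{\ell\,\mathsf E'(\ell)}=1+\frac{\log(1+\rho)}{\rho\log(1+1/\rho)}\leq2+\log(1+\rho)\leq\log\frac\ell{8k}.
\]
The last inequality holds because $n\ell/(n+\ell)\geq60k>8\exp(2)k$. This proves the claim. With~\eqref{eq.balance} it gives
\[
\frac{\mathsf E(\ell)}{\log(\ell/(8k))}\leq\frac{\mathsf E(L)}{\log(L/(8k))}=\frac{(1+o(1))\,k^2}{2(1+\epsilon)^2}.
\]
Also $\log(n+\ell)\leq\log(\ell/(8k))+\log n$, so $4k\log(n+\ell)=o(k^2)\log(\ell/(8k))$. Thus~\eqref{eq.step} holds throughout the interval for large $n$.

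Marching through the last two ranges gives $f'=f$. Hence $D\leq k+1\leq(1+\epsilon)x+3$. Since $\epsilon$ was arbitrary, $D\sim x$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bal} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon, \emph{Provable method of moments for cryo-EM}, arXiv:2610.17892.

\bibitem{BBK} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein, \emph{Estimation under group actions: recovering orbits from invariants}, Appl. Comput. Harmon. Anal., 66 (2023).

\bibitem{BEKK} T.~Bendory, D.~Edidin, J.~Katz, and S.~Kreymer, \emph{Orbit recovery for spherical functions}, arXiv:2508.02674.

\bibitem{BEKKS} T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon, \emph{Provable orbit recovery over SO(3) from the non-uniform second moment}, arXiv:2602.20590.

\bibitem{Bir} B.~J. Birch, \emph{Forms in many variables}, Proc. Roy. Soc. London Ser. A, 265 (1962).

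\bibitem{BGHR} B.~Blum-Smith, T.~Garcia, R.~Hidalgo, and C.~Rodriguez, \emph{Degree bounds for fields of rational invariants of $\mathbb Z/p\mathbb Z$ and other finite groups}, arXiv:2303.05626.

\bibitem{Bre} H.~Breloer, \emph{Rational invariants of even degree polynomials under the orthogonal group}, arXiv:2501.17504.

\bibitem{DL} J.~P. D'Angelo and J.~Lebl, \emph{Pfister's theorem fails in the Hermitian case}, Proc. Amer. Math. Soc., 140 (2012).

\bibitem{Fan} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu, \emph{Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM}, Ann. Statist., 52 (2024).

\bibitem{GW} R.~Goodman and N.~R. Wallach, \emph{Symmetry, Representations, and Invariants}, Springer, 2009.

\bibitem{GHP} P.~G\"orlach, E.~Hubert, and T.~Papadopoulo, \emph{Rational invariants of even ternary forms under the orthogonal group}, Found. Comput. Math., 19 (2019).

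\bibitem{KMZ} S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam, \emph{Geometric rank of tensors and subrank of matrix multiplication}, Discrete Anal., (2023).

\bibitem{KMW} D.~Kunisky, C.~Moore, and A.~S. Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, arXiv:2404.18735.

\bibitem{LM} A.~Liu and A.~Moitra, \emph{Algorithms from invariants: smoothed analysis of orbit recovery over SO(3)}, arXiv:2106.02680.

\bibitem{Mes} R.~Meshulam, \emph{On the maximal rank in a subspace of matrices}, Quart. J. Math. Oxford, 36 (1985).

\bibitem{Rez} B.~Reznick, \emph{Sums of even powers of real linear forms}, Mem. Amer. Math. Soc., 96 (1992).

\bibitem{Tun} B.~P. Tunstall, \emph{Synthesis of noiseless compression codes}, PhD thesis, Georgia Institute of Technology, 1967.
\end{thebibliography}

\end{document}
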